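\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ip}{\langle \mathbf{f},\mathbf{g}\rangle}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{defi}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}

\title{Control variates for the \textit{Tug-of-War} sketch\\
using one sum of squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Tug-of-War (or AMS) sketch estimates the second frequency moment $\F_2$
of a data stream, and the inner product of two streams, in small space.
Pratap, Verma and Kulkarni~\cite{PVK} lowered the variance of these
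estimates with control variates. We prove their main theorem, on $\F_2$,
in a few lines. The corrected estimate is a sum of uncorrelated terms, so
its variance is a sum of squares. This one sum yields the variance of the
AMS estimate, the optimal coefficient and the variance reduction. It also
shows that their control variate saves twice the amount they state. Their
second theorem, on inner products, is false as an exact identity. The same
argument gives the correct identity and recovers their formula
asymptotically, with an explicit error bound and no central limit theorem.
\end{abstract}

\section{Introduction}
When a data stream is too long to store, one keeps a short random summary
of it and answers queries from that summary. The variance of an answer
governs how many independent summaries are needed, so it is useful to know
this variance exactly.

Consider two streams over $[n]=\{1,\ldots,n\}$, $n\ge 2$, in which item $i$
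appears $f_i$ and $g_i$ times, respectively. For $k\geq 1$ put
\[
\F_k=\sum_{i=1}^n f_i^k,\qquad \G_k=\sum_{i=1}^n g_i^k,\qquad
\ip=\sum_{i=1}^n f_ig_i .
\]
As in~\cite{PVK}, we write $\F_0=n$.\footnote{Zero frequencies are allowed
below. Thus $[n]$ may be the whole universe, or just the set of items that
occur.}
The sketch of Alon, Matias and Szegedy~\cite{AMS} draws $4$-wise independent
uniform signs $Y_1,\ldots,Y_n$ and stores
$\tilde f=\sum_i f_iY_i$ and $\tilde g=\sum_i g_iY_i$. It estimates $\F_2$
by $X=\tilde f^2$, and $\ip$ by $X^{(2)}=\tilde f\tilde g$
(see also~\cite{AGMS}).

\subsection{Our approach -- adding the control variate before taking moments:}
A \emph{control variate}~\cite{LW} for $X$ is a random variable $Z$ of known
mean. One replaces $X$ by $X+c(Z-\E[Z])$, which has the same mean. The
\emph{control variate coefficient} $\hat c$ is the constant $c$ for which
the variance is least.

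The proof in~\cite{PVK} finds $\Var(X)$, $\Var(Z)$ and $\Cov(X,Z)$ by three
separate expansions over quadruples of indices, and then combines them
through the general control variate formula. We form $X+cZ$ first. For the
$Z$ of~\cite{PVK}, this merely replaces each product $f_if_j$, $i\neq j$,
by $f_if_j+c$, and
\[
\Var(X+cZ)=2\sum_{i\neq j}(f_if_j+c)^2 .
\]
So the best $c$ is the one that centres the numbers $f_if_j$ at their
average. None of the three expansions is needed, and we do not assume the
variance formula of~\cite{AMS}, which is the case $c=0$. Here and below,
$\sum_{i\ne j}$ runs over ordered pairs.

\subsection{Our results:}
We begin with the estimation of $\F_2$. Part~(b) is Theorem~1 of~\cite{PVK},
with the constant printed there. Part~(a) is stronger.

\begin{thm}\label{thm:F2}
Let $\mathbf f\in\R^n$ and $X=\tilde f^2$. Then $\E[X]=\F_2$ and
$\Var(X)=2(\F_2^2-\F_4)$. Put
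\[
Z=\sum_{i\ne j}Y_iY_j=\Big(\sum_{i=1}^n Y_i\Big)^2-n,\qquad
\hat c=-\frac{\F_1^2-\F_2}{\F_0(\F_0-1)} .
\]
\begin{enumerate}
\item[(a)] The control variate $Z$ has mean $0$ and coefficient $\hat c$, and
\[
\Var(X+\hat cZ)=\Var(X)-\frac{2(\F_1^2-\F_2)^2}{\F_0(\F_0-1)} .
\]
\item[(b)] Let $\xi\in\{0,1\}$ be a fair bit independent of the signs. The
control variate $Z'=\xi Z$ also has mean $0$ and coefficient $\hat c$, and
\[
\Var(X+\hat cZ')=\Var(X)-\frac{(\F_1^2-\F_2)^2}{\F_0(\F_0-1)} .
\]
\end{enumerate}
\end{thm}

For inner products, the control variate of~\cite{PVK} is
$Z^{(2)}=\tilde f^2+\tilde g^2$. Suppose $\mathbf f,\mathbf g$ are not both
zero, and put
\[
A=\ip(\F_2+\G_2),\qquad B=2\ip^2+\F_2^2+\G_2^2 .
\]
Theorem~2 of~\cite{PVK} asserts a variance reduction of exactly $R=2A^2/B$,
and its proof uses the coefficient $c_0=-A/B$. That statement cannot be
proved as printed, because $R$ can exceed $\Var(X^{(2)})$
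(Section~\ref{sec:examples}). To correct it, let $w_i=f_i^2+g_i^2$ and
\[
a=\sum_{i=1}^n f_ig_iw_i,\qquad b=\sum_{i=1}^n w_i^2,\qquad
\rho=\frac{\max_i w_i}{\F_2+\G_2},
\]
and denote the reduction achieved by a constant $c$ by
\[
\Delta(c)=\Var(X^{(2)})-\Var\big(X^{(2)}+c(Z^{(2)}-\E[Z^{(2)}])\big).
\]

\begin{thm}\label{thm:IP}
Let $\mathbf f,\mathbf g\in\R^n$, not both zero. Then $\E[X^{(2)}]=\ip$,
$\E[Z^{(2)}]=\F_2+\G_2$, and
$\Var(X^{(2)})=\sum_{i\ne j}f_i^2g_j^2+\sum_{i\ne j}f_ig_if_jg_j$.
\begin{enumerate}
\item[(a)] We have $\Var(Z^{(2)})=2(B-b)$. If this is zero, then $\Delta$
vanishes identically. Otherwise the control variate coefficient and the
reduction are
\[
\hat c=-\frac{A-a}{B-b},\qquad \Delta(\hat c)=\frac{2(A-a)^2}{B-b}.
\]
\item[(b)] If $\mathbf f,\mathbf g$ are nonnegative, as frequency vectors
are, and $\rho<1/2$, then $B>b$ and
\[
(1-2\rho)R\;\le\;\Delta(c_0)\;\le\;\Delta(\hat c)\;\le\;\frac{R}{1-2\rho}.
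\]
\end{enumerate}
\end{thm}

\subsubsection{Comment on the overhead:}
The variables $Z$ and $Z'$ do not depend on the frequencies. Computing $Z$
takes $n$ hash evaluations and one counter of $O(\log n)$ bits, as
in~\cite{PVK}, and $Z'$ takes one more random bit. The coefficients do
depend on the frequencies. Like the theorems of~\cite{PVK}, ours treat them
as constants and make no claim about coefficients estimated from the sketch.

\subsubsection{Comment on the variance reduction:}
The proof in~\cite{PVK} works with $Z$ but arrives at the constant of
Theorem~\ref{thm:F2}(b). Its expansions match the ordered pair $(i,j)$ with
itself and omit the match with $(j,i)$. This halves both $\Var(Z)$ and
$\Cov(X,Z)$, so $\hat c$ is unaffected and the reduction is halved. The bit
$\xi$ serves only to obtain the printed equality. In an application one
should use $Z$.

For inner products, \cite{PVK} applies the multivariate Lyapunov central
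limit theorem to $(\tilde f,\tilde g)$ and then uses moment formulas for
Gaussian quadratic forms. That limit theorem assumes fully independent
signs, and the Gaussian formulas lose the terms $a$ and $b$.
Theorem~\ref{thm:IP} holds for every $n\geq 2$ under $4$-wise independence.
Corollary~\ref{cor:limit} shows that the reduction is $(1+o(1))R$ in the
limit considered in~\cite{PVK}.

\medskip
\noindent\textbf{Known uses of these ideas:}
The control variates $Z$ and $Z^{(2)}$ are taken from~\cite{PVK}, which
contains the only earlier proof of its main theorem that we know.
Our tools are classical. Lemma~\ref{lem:squares} is Hutchinson's variance
formula~\cite{Hut}, and its proof is the usual orthogonality of Walsh
functions~\cite[Chapter~1]{OD}. That $4$-wise independence suffices for
such a calculation goes back to~\cite{AMS}. The closest precedent for our
approach is the unbiased subtraction method of Thron, Dong, Liu and
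Ying~\cite[Equation~(22)]{TDLY}. They subtract traceless matrices inside a
trace estimator with complex noise, and write the resulting variance as a
sum of squared off-diagonal entries. Adams et al.~\cite[Section~4.1]{Adams}
treat a Gaussian analogue. What we add is the short self-contained
derivation of the result of~\cite{PVK} by this device, the two corrections,
and the error bound. Control variates have also been applied to random
projections~\cite{KH}, frequency estimation~\cite{PK} and feature
hashing~\cite{VPT}, and have been related to maximum likelihood
estimation~\cite{Kang26}.

\medskip
\noindent\textbf{Organization of the paper:}
Section~\ref{sec:background} proves the one lemma we use.
Section~\ref{sec:analysis} deduces both theorems from it.
Section~\ref{sec:examples} gives examples, including the counterexample
mentioned above, and Section~\ref{sec:conclusion} concludes.

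\section{Background}\label{sec:background}

\begin{defi}[$4$-universal signs]\label{def:hash}
A random function $h:[n]\to\{-1,+1\}$ is $4$-universal if its values at any
four or fewer distinct points are independent and uniform. The Tug-of-War
sketch uses $Y_i=h(i)$ for such an $h$.
\end{defi}

In particular, a product of one to four signs with distinct indices has
mean zero.

\begin{lem}\label{lem:squares}
For a real symmetric $n\times n$ matrix $M$, the random variable
$Q=\sum_{i,j}M_{ij}Y_iY_j$ has mean $\sum_iM_{ii}$ and variance
$2\sum_{i\ne j}M_{ij}^2$.
\end{lem}

\begin{proof}
Since $Y_i^2=1$, we have $Q=\sum_iM_{ii}+\sum_{i<j}2M_{ij}Y_iY_j$. Each
$Y_iY_j$ with $i<j$ has mean $0$ and square $1$. The product of two
different ones reduces to a product of two or four signs with distinct
indices, and so has mean $0$. The terms are therefore uncorrelated, and
their variances add up to $\sum_{i<j}4M_{ij}^2$.
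\end{proof}

\section{Analysis}\label{sec:analysis}

\subsection{Centring the products $f_if_j$ -- Proof of Theorem~\ref{thm:F2}}

\begin{proof}
For any real $c$, the variable $X+cZ$ is the quadratic form with
$M_{ii}=f_i^2$ and $M_{ij}=f_if_j+c$ for $i\ne j$. By
Lemma~\ref{lem:squares}, its mean is $\F_2$ and
\begin{equation}\label{eq:main}
\Var(X+cZ)=2\sum_{i\ne j}(f_if_j+c)^2
=2(\F_2^2-\F_4)+4c(\F_1^2-\F_2)+2c^2n(n-1).
\end{equation}
Taking $c=0$ gives $\E[X]$ and $\Var(X)$, and $\E[Z]=0$ because the mean
does not depend on $c$. The parabola~\eqref{eq:main} has its minimum at
$\hat c$, where it is $2(\F_1^2-\F_2)^2/(n(n-1))$ below its value at $0$.
This proves~(a).

For~(b), $\E[Z']=\E[\xi]\,\E[Z]=0$. Given $\xi$, the variable $X+cZ'$ is
either $X$ or $X+cZ$, and both have mean $\F_2$. Hence
\[
\Var(X+cZ')=\tfrac12\Var(X)+\tfrac12\Var(X+cZ).
\]
So the minimiser is again $\hat c$, and the reduction is half that in~(a).
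\end{proof}

\begin{remark}
The printed equality can also be met without the extra bit. Take
$Z''=Z+\sqrt{2n(n-1)}\,Y_1$. Since $Y_1$ is uncorrelated with every
$Y_iY_j$, using $Z''$ adds $2c^2n(n-1)$ to~\eqref{eq:main}. The minimum
then lies at $\hat c/2$ and has the value in Theorem~\ref{thm:F2}(b).
\end{remark}

\subsection{Removing the diagonal terms for the inner product -- Proof of
Theorem~\ref{thm:IP}}

\begin{proof}
The variables $X^{(2)}$ and $Z^{(2)}$ are the quadratic forms with symmetric
matrices
\[
S_{ij}=\tfrac12(f_ig_j+f_jg_i),\qquad T_{ij}=f_if_j+g_ig_j .
\]
Lemma~\ref{lem:squares} gives the two means and
$\Var(X^{(2)})=2\sum_{i\ne j}S_{ij}^2$, which is the stated expression.
Summing over all $i$ and $j$,
\[
\sum_{i,j}S_{ij}T_{ij}=\sum_{i,j}f_ig_j(f_if_j+g_ig_j)=A,\qquad
\sum_{i,j}T_{ij}^2=B .
\]
As $S_{ii}=f_ig_i$ and $T_{ii}=w_i$, the diagonal terms of these sums add up
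to $a$ and $b$. Lemma~\ref{lem:squares}, applied to $T$ and to $S+cT$, now
gives $\Var(Z^{(2)})=2(B-b)$ and
\begin{equation}\label{eq:ip}
\Delta(c)=2\sum_{i\ne j}\big(S_{ij}^2-(S_{ij}+cT_{ij})^2\big)
=-4c(A-a)-2c^2(B-b).
\end{equation}
If $B=b$, then $Z^{(2)}$ is almost surely constant and $\Delta$ vanishes.
Otherwise, maximising~\eqref{eq:ip} gives~(a).

For~(b), nonnegativity and $w_i\le\rho(\F_2+\G_2)$ give
\[
0\le a\le\rho A,\qquad 0\le b\le\rho(\F_2+\G_2)^2\le 2\rho B<B .
\]
By~(a), $\Delta(\hat c)\le 2A^2/((1-2\rho)B)=R/(1-2\rho)$.
By~\eqref{eq:ip},
\[
\Delta(c_0)=\frac{4A(A-a)}{B}-\frac{2A^2(B-b)}{B^2}
\ge 2(1-\rho)R-R=(1-2\rho)R .
\]
Finally, $\Delta(c_0)\le\Delta(\hat c)$ because $\hat c$ maximises $\Delta$.
\end{proof}

We now recover the limiting statement of~\cite{PVK}. Condition~(i) below is
its moment hypothesis, read as an average over the items as in its appendix.
Condition~(ii) is the Lyapunov condition on which its proof rests.

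\begin{cor}\label{cor:limit}
Fix $\delta>0$ and put $p=1+\delta/2$. Consider a sequence of pairs of
streams with $n\to\infty$ that satisfies one of the following:
\begin{enumerate}
\item[(i)] every item occurs in at least one of the two streams, and
$\frac1n\sum_i w_i^p\le K$ for a constant $K$;
\item[(ii)] $\F_2\G_2>\ip^2$, and
$\displaystyle L_n:=\Big(\frac{\F_2+\G_2}{\F_2\G_2-\ip^2}\Big)^{p}
\sum_i w_i^p\to0$.
\end{enumerate}
Then, for both $c=c_0$ and $c=\hat c$,
\[
\Var\big(X^{(2)}+c(Z^{(2)}-\E[Z^{(2)}])\big)
=\Var(X^{(2)})-(1+o(1))\,
\frac{2\big(\ip(\F_2+\G_2)\big)^2}{2\ip^2+\F_2^2+\G_2^2}.
\]
\end{cor}

\begin{proof}
By Theorem~\ref{thm:IP}(b), it suffices to show that $\rho\to0$. Under~(i),
$\max_iw_i\le(Kn)^{1/p}$ and $\F_2+\G_2\ge n$, so
$\rho\le K^{1/p}n^{1/p-1}$. Under~(ii), the inequality
$\F_2\G_2-\ip^2\le(\F_2+\G_2)^2$ gives $\rho^p\le L_n$.
\end{proof}

\section{From theory to examples}\label{sec:examples}
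Both corrections can be checked by hand on streams with two items.

\subsection{For estimating $\F_2$:}
Take $\mathbf f=(1,1)$. Then $X=2+2Y_1Y_2$, $Z=2Y_1Y_2$ and $\hat c=-1$, so
$X+\hat cZ$ is the constant $2$. The variance falls by $4$, as
Theorem~\ref{thm:F2}(a) predicts. The reduction that~\cite{PVK} computes for
this $Z$ is $2$.

\subsection{For estimating the inner product:}
Take $\mathbf f=(2,1)$ and $\mathbf g=(1,2)$. Then $X^{(2)}=4+5Y_1Y_2$ has
variance $25$, whereas $A=40$, $B=82$ and $R=1600/41>39$. A reduction by $R$
would leave a negative variance, so no control variate satisfies the
identity in Theorem~2 of~\cite{PVK}. Here $a=20$ and $b=50$, and
Theorem~\ref{thm:IP}(a) gives $\hat c=-5/8$ and a reduction of $25$. This
agrees with $Z^{(2)}=10+8Y_1Y_2$.

The failure occurs for every $n\geq 2$. If
$\mathbf f=\mathbf g=(1,\ldots,1)$, then $\rho=1/n$, $R=2n^2$ and
$Z^{(2)}=2X^{(2)}$, so
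\[
\Delta(\hat c)=\Var(X^{(2)})=2n(n-1)=(1-\rho)R .
\]
Hence a relative error of order $\rho$ in Theorem~\ref{thm:IP}(b) is
unavoidable.

\section{Conclusion}\label{sec:conclusion}
The main theorem of~\cite{PVK} follows from two facts: the products $Y_iY_j$
with $i<j$ are uncorrelated, and a sum of squared deviations is least about
the average. Equation~\eqref{eq:main} combines them and doubles the stated
variance reduction. For inner products, the same calculation replaces the
Gaussian approximation by an exact formula, and shows that the approximation
is accurate whenever no single item carries a large share of $\F_2+\G_2$.

\end{document}
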